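\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{example}{Example}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Diff}{\operatorname{Diff}^\infty}
\newcommand{\Prob}{\mathbb{P}}
\headers{A Single Snapshot Determines the Noise History}{}

\title{A Single Snapshot Determines the Noise History of a Generic Chaotic Torus Map with Common Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cloud of particles on the torus $\mathbb{T}^d$, $d\ge2$, moves by $x\mapsto f(x)+a$, where $f$ is a known smooth diffeomorphism and the kicks $a$ are i.i.d., have a bounded density, and are shared by all particles. For generic $f$ and a positive top Lyapunov exponent, we prove that the equilibrium clouds produced by distinct noise histories, outside one null set of histories, are mutually singular. Any fragment of one snapshot therefore determines the whole past of the noise. For prevalent $f$ in the same regime and any $0<\beta<1$, the exact positions of $K$ particles in one frame determine the last $K^\beta$ kicks to within $e^{-K^\beta}$, with probability tending to one. This accuracy is impossible for $\beta>1$. If the particles also receive individual Gaussian noise, the cloud generically determines the kicks without any assumption on Lyapunov exponents. In both regimes, the common-noise Distributional Koopman Operator, acting on mean-zero square-integrable observables of the cloud, is a backward shift of infinite multiplicity, and its spectrum is the closed unit disk.
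\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Koopman analysis replaces a nonlinear system by a linear operator on observables and looks for the dynamics in its spectrum~\cite{koopman}. For a random dynamical system (RDS), the usual choice is the stochastic Koopman operator (SKO)~\cite{sko}, which is approximated from particle trajectories by dynamic mode decomposition (DMD). Many experiments, however, record only pictures of a cloud of particles.

For such data, Oprea, Townsend, and Yang~\cite{oty} introduced the Distributional Koopman Operator (DKO), which acts on functions of a probability distribution. They use a random measure to put an inner product on these functions, and they prove that DMD with a fixed dictionary converges for i.i.d.\ input distributions. Later work learns the dictionary from data~\cite{disko} and identifies a deterministic map from its action on finitely many generic densities~\cite{by}. Two basic questions are left open by these results. How much is lost by not tracking the particles? And what is the spectrum of the DKO in the Hilbert space that the dynamics itself provides?

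In this paper we study both questions when the particles share their noise, as the dust in the satellite example of~\cite{oty} shares the wind. A particle on $\mathbb{T}^d$, $d\ge2$, moves by
\begin{equation}\label{eq:model}
x\longmapsto f(x)+a+\sqrt{\kappa}\,\zeta .
\end{equation}
Here $f$ is a smooth diffeomorphism. The kick $a$ is drawn afresh at each step from a law $\nu$ with bounded density, and it is the same for all particles. The standard Gaussian vectors $\zeta$ are independent across particles and steps, and $\kappa\ge0$. The shared noise matters: without it, and with $\kappa>0$, the cloud converges to a fixed density, so its long-run law is a point mass and the resulting Hilbert space is one-dimensional. With it, the equilibrium cloud is a random measure $\mu_\omega$ that depends on the history $\omega$ of the kicks. We denote its law by $\mathbf{P}$.

We take the model to be known and prove the following. ``Generic'' means both residual and prevalent. It is a condition on $f$ alone, so the kicks may be arbitrarily small.
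\begin{enumerate}[leftmargin=*]
\item If $f$ is generic, $\kappa=0$, and the top Lyapunov exponent is positive, then the measures $\mu_\omega$ are pairwise mutually singular on a set of histories of full measure (\cref{thm:singular}). A cropped or unevenly weighted piece of one snapshot thus determines every past kick, and with them the past trajectory of every particle.
\item For prevalent $f$ in the same regime and $0<\beta<1$, the exact positions of $K$ particles determine $K^\beta$ steps of the past to within $e^{-K^\beta}$, with probability tending to one. No estimator has this accuracy for $\beta>1$ (\cref{thm:finite,prop:lower}).
\item If $f$ is generic and $\kappa>0$, then $\omega\mapsto\mu_\omega$ is injective (\cref{thm:diffusive}).
\item In the settings of 1 and 3, the common-noise DKO on the mean-zero part of $\mathcal{L}^2(\mathbf{P})$ is a backward shift of infinite multiplicity (\cref{thm:shift}). With a suitable polynomial dictionary, DMD along one stationary trajectory returns any prescribed stable matrix, up to an arbitrarily small error and residual (\cref{cor:dmd}).
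\end{enumerate}
When $\kappa=0$ and the top exponent is negative, a snapshot does not even determine the last kick (\cref{prop:lower}).

The measures $\mu_\omega$ are known as sample measures~\cite{arnold,lejan,ly} and, in physics, describe snapshot attractors~\cite{rgo}. The closest earlier results concern the geometry of a single $\mu_\omega$: it is finitely supported when the top exponent is negative~\cite{lejan}, and it is a random Sinai--Ruelle--Bowen measure when that exponent is positive~\cite{ly,bly}. Our results compare the measures of different histories. Numerical evidence that random strange attractors can distinguish their inputs appears in~\cite{lajoie}. Embedding theorems for randomly forced systems~\cite{stark} address a different problem, namely recovering the state when the noise is given. We are not aware of an earlier theorem that recovers the noise from a sample measure of~\cref{eq:model}.

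The idea of the proof for $\kappa=0$ is as follows. The dynamics contracts volume on average, so each candidate history confines most of the cloud to an exponentially thin set. For generic $f$, many such sets cannot share many well-separated points. Yet if the past were ambiguous at all, recurrence would make it ambiguous arbitrarily often, which produces too many candidates. The genericity step adapts a method of Kaloshin and Hunt~\cite{kh}: one discretizes orbits and perturbs the map where they do not return.

\Cref{sec:background} collects background, and \cref{sec:dko} defines the DKO under common noise. \Cref{sec:orbits} contains the main estimates. The recovery theorems are proved in \cref{sec:recovery} and their spectral consequences in \cref{sec:spectrum}. Examples and open problems follow in \cref{sec:examples,sec:future}.

\section{Background}\label{sec:background}
Throughout, $M=\mathbb{R}^d/\mathbb{Z}^d$ with $d\ge2$, and $|\cdot|$ is the maximum norm or the distance to $0$ that it induces on $M$. We write $\mathcal{P}(M)$ for the probability measures with the weak topology, $\Leb$ for Lebesgue measure, and $f\#\pi$ for a pushforward. The law $\nu\in\mathcal{P}(M)$ always has a density bounded by a constant $\|\nu\|_\infty$.

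\subsection{Random Dynamical Systems with Common Noise}
Let $f_a(x)=f(x)+a$, and let $\gamma_\kappa$ be the periodic Gaussian of covariance $\kappa I$, with $\gamma_0=\delta_0$. Under~\cref{eq:model}, the kick $a$ sends a cloud $\pi$ to
\[
T_a\pi=\gamma_\kappa*(f_a\#\pi).
\]
The transfer operator is $T=\int T_a\,d\nu(a)$. We fix an ergodic stationary measure $\rho=T\rho$ of the one-particle chain. Its density is at most $\|\nu\|_\infty$.

A \emph{history} is a sequence $\omega=(a_0,a_1,\dots)\in\Omega=M^{\mathbb{N}}$, where $a_0$ is the most recent kick. Its law is $p=\nu^{\mathbb{N}}$. We write $\theta\omega=(a_1,a_2,\dots)$, and $u\omega$ for the history obtained by placing a finite word $u$ in front of $\omega$. When $\kappa=0$, a particle that is now at $x$ was at $X_j(\omega,x)$ exactly $j$ steps ago, where
\begin{equation}\label{eq:back}
X_0=x,\qquad X_j=f^{-1}(Y_j),\qquad Y_j=X_{j-1}-a_{j-1}\quad(j\ge1).
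\end{equation}
In this case $\lambda_1$ denotes the top Lyapunov exponent of the forward random maps $f_a$ with respect to $\rho$.

\subsection{Sample Measures}
By martingale convergence, the \emph{sample measure}
\[
\mu_\omega=\lim_{k\to\infty}T_{a_0}T_{a_1}\cdots T_{a_k}\rho
\]
exists for $p$-a.e.\ $\omega$, and $\int\mu_\omega\,dp=\rho$~\cite{arnold}. The Borel set $\Omega_*$ on which the limit exists is stable under adding a prefix, and $\mu_{a\omega}=T_a\mu_\omega$. If $\kappa>0$, then $\gamma_\kappa$ is bounded below, so the maps $T_a$ are uniform contractions in total variation and $\Omega_*=\Omega$.

Let $\kappa=0$. Draw $\omega\sim p$ and then $Z\sim\mu_\omega^{\otimes K}$, and put $Z_k=X_k(\omega,Z)$ coordinatewise. Given $\omega$, the law of $Z_k$ is $\mu_{\theta^k\omega}^{\otimes K}$. Hence
\begin{equation}\label{eq:markov}
(\theta^k\omega,Z_k)\text{ has the law of }(\omega,Z)\text{ and is independent of }(a_0,\dots,a_{k-1}).
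\end{equation}

We use two published theorems on i.i.d.\ random diffeomorphisms of a compact manifold with an ergodic stationary measure $\rho$. Their integrability assumptions hold here because $f_a$ and $f_a^{-1}$ are uniformly bounded in $C^2$.

\begin{theorem}[Le Jan~\cite{lejan}]\label{thm:lejan}
If $\lambda_1<0$, there is an integer $N$ such that $\mu_\omega$ is the uniform measure on $N$ points for $p$-a.e.\ $\omega$.
\end{theorem}

\begin{theorem}[Ledrappier--Young~\cite{ly}; see also~\cite{bly}]\label{thm:ly}
If $\rho\ll\Leb$ and $\lambda_1>0$, then for $p$-a.e.\ $\omega$ the measure $\mu_\omega$ has absolutely continuous conditional measures on unstable manifolds.
\end{theorem}

We need only one consequence of \cref{thm:ly}: for $p$-a.e.\ $\omega$ and $\mu_\omega$-a.e.\ $x$,
\begin{equation}\label{eq:dim}
\mu_\omega(\overline B(x,r))\le r^{1/2}\qquad\text{for all sufficiently small }r.
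\end{equation}
Indeed, by the Vitali covering lemma, the set where~\cref{eq:dim} fails has Hausdorff dimension at most $1/2$. It therefore has zero volume in every unstable manifold.

\subsection{Prevalence}
The space $C^\infty(M,M)$ is an abelian Polish group under pointwise addition, and $\Diff(M)$ is open in it. A Borel set $\mathcal{N}$ is \emph{shy} if there is a random element $\psi$ of this group such that $\Prob(g+\psi\in\mathcal{N})=0$ for every $g$. Shy sets have empty interior, and countable unions of shy sets are shy~\cite{christensen,hsy}. A subset of $\Diff(M)$ is \emph{prevalent} if its complement in $\Diff(M)$ lies in a shy set. We call it \emph{generic} if it is also residual in the sense of Baire.

\section{The DKO Under Common Noise}\label{sec:dko}

\begin{definition}[Common-noise DKO]
For a bounded Borel function $h$ on $\mathcal{P}(M)$, let
\[
[\mathcal{D}h](\pi)=\int_M h(T_a\pi)\,d\nu(a).
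\]
\end{definition}

The operator of~\cite{oty} is $h\mapsto h\circ T$, which treats all the noise as individual. The two definitions coincide when there is no random common kick. They always agree on linear observables $h(\pi)=\int\hat h\,d\pi$, where both act on $\hat h$ as the SKO. On nonlinear observables they differ in general, and our spectral results concern $\mathcal{D}$.

Let $\mathbf{P}$ be the law of $\mu_\omega$. Since $\mu_{a\omega}=T_a\mu_\omega$, it is stationary for the Markov chain $\pi\mapsto T_a\pi$. By Jensen's inequality, $\mathcal{D}$ extends to a contraction of $\mathcal{L}^2(\mathbf{P})$. The chain started from $\mathbf{P}$ is a factor of an i.i.d.\ sequence and is therefore ergodic. Thus $\mathcal{L}^2(\mathbf{P})$ carries the inner product that time averages along one stationary trajectory of clouds compute.

\section{Backward Orbits of Generic Maps}\label{sec:orbits}
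In this section $\kappa=0$. We show that a certain configuration of backward orbits is absent for generic $f$, and that many histories explaining the same particles would create one.

\subsection{Nondegenerate Maps}
\begin{definition}
A map $f\in\Diff(M)$ is \emph{nondegenerate} if it does not preserve $\Leb$ and $x\mapsto(Df(x),D^2f(x))$ is an embedding of $M$.
\end{definition}

The next lemma is proved by standard arguments in \cref{app:nondeg}.

\begin{lemma}\label{lem:nondeg}
The nondegenerate maps form an open generic set $\mathcal{G}_0$. For $f\in\mathcal{G}_0$ there is a constant $C$ such that, for all $w,e\in M$ with $w\ne0$ and all $\tau>0$,
\begin{equation}\label{eq:sublevel}
\Leb\{x:|f(x+w)-f(x)-e|\le\tau\}\le C(\tau/|w|)^{1/2}.
\end{equation}
\end{lemma}

Volume contraction on average is classical~\cite{baxendale}. We include the short proof for additive noise.

\begin{lemma}\label{lem:volume}
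If $f$ does not preserve $\Leb$, then $\lambda_\Sigma:=\int\log|\det Df|\,d\rho<0$.
\end{lemma}
\begin{proof}
Let $\operatorname{Ent}(u)=-\int u\log u$, which is finite for bounded densities, and let $\sigma=f\#\rho$. A change of variables gives $\operatorname{Ent}(\sigma)=\operatorname{Ent}(\rho)+\lambda_\Sigma$. Since $\rho=\nu*\sigma$, strict concavity gives $\operatorname{Ent}(\rho)\ge\operatorname{Ent}(\sigma)$, with equality only if $\nu$-almost all translates of $\sigma$ coincide. In that case $\sigma$ is invariant under a subgroup of positive Lebesgue measure, which must be all of $M$. Then $\sigma=\rho=\Leb$, so $f$ preserves $\Leb$.
\end{proof}

\subsection{Excluding Contracting Configurations}\label{sec:config}
For an integer $s\ge2$, put $\ell=\lceil\log_2s\rceil$ and
\begin{equation}\label{eq:scales}
\eta=2^{-s},\qquad \varepsilon=2^{-s\ell},\qquad m=\lfloor s/\ell\rfloor,\qquad n=s\ell^2,\qquad L=s\ell^3 .
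\end{equation}
We will perturb $f$ by bumps of width $\eta$ and height $\varepsilon$, and follow $L$ points for $n$ steps. As $s\to\infty$,
\[
m\to\infty,\qquad m=o(s),\qquad \log(1/\varepsilon)=o(n),\qquad n=o(L).
\]
For an integer $R\ge2$, let $\mathcal{F}_R$ be the closed set of $f\in\Diff(M)$ such that $f$ and $f^{-1}$ are $R$-Lipschitz and the second derivatives of $f$ are bounded by $R$. On $\mathcal{F}_R$ we have $R^{-d}\le|\det Df|\le R^d$. Set $J=\lceil3dR\log(2R)\rceil$.

\begin{definition}\label{def:config}
Let $\mathcal{B}_{R,s}$ be the set of $f\in\mathcal{F}_R$ for which there are histories $\omega^1,\dots,\omega^J$, times $t_1,\dots,t_J\in\{1,\dots,m\}$, and points $x^1,\dots,x^L$ such that:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item $\prod_{j=t_i+1}^n|\det Df(X_j(\omega^i,x^l))|\le e^{-n/R}$ for all $i$ and $l$;
\item $|X_j(\omega^k,x^{l'})-X_{t_i}(\omega^i,x^l)|\ge10\eta$ whenever $i\le k$, $1\le j\le n$, and $(k,l',j)\ne(i,l,t_i)$.
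\end{enumerate}
\end{definition}

The set $\mathcal{B}_{R,s}$ is closed, by compactness. We call $X_{t_i}(\omega^i,x^l)$ the \emph{marked point} of the orbit $(i,l)$.

Let $\mathcal{Q}_s$ be the set of closed dyadic cubes of side $2^{-s}$, and let $3Q$ be the concentric cube of three times the side. Rescale a fixed smooth bump to obtain functions $0\le\chi_Q\le1$ that equal $1$ on $Q$ and are supported in the interior of $3Q$. Define
\begin{equation}\label{eq:psi}
\psi=\sum_{s\ge2}\varepsilon(s)\sum_{Q\in\mathcal{Q}_s}\xi_Q\chi_Q ,
\end{equation}
where the $\xi_Q$ are independent and uniform on $[0,1]^d$. Any partial sum over $\mathcal{Q}_s$ contributes $O(2^{-s(\ell-k)})$ to the $C^k$ norm. So $\psi$ is smooth. Moreover, if $g+\psi\in\mathcal{F}_R$ and $s$ is large in terms of $R$ and $d$, then setting some coefficients of level $s$ to zero gives a map in $\mathcal{F}_{2R}$.

\begin{proposition}\label{prop:config}
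There is $s_0(R,d)$ such that $\Prob(g+\psi\in\mathcal{B}_{R,s})\le e^{-nL}$ for all $s\ge s_0$ and all $g\in C^\infty(M,M)$.
\end{proposition}
\begin{proof}
Write $f=g+\psi$.

\emph{Step 1: discretization.} Suppose $f\in\mathcal{B}_{R,s}$. Round the points $x^l$ and the first $n$ kicks of each history to the grid of mesh $\delta=(2R)^{-2n}$. The errors in~\cref{eq:back} satisfy $e_0\le\delta$ and $e_j\le R(e_{j-1}+\delta)$, so $e_j\le(2R)^{-n}\le\eta$ for $j\le n$. The function $\log|\det Df|$ has a Lipschitz constant depending only on $R$ and $d$. For large $s$, the rounded data therefore satisfy (C1) with $2e^{-n/R}$ and (C2) with $8\eta$.

Choose $Q_{il}\in\mathcal{Q}_s$ containing the marked point of the rounded orbit $(i,l)$. By (C2) these $JL$ cubes are distinct, and the following holds.
\begin{itemize}[leftmargin=2.5em]
\item[($*$)] At time $t_i$ the orbit $(i,l)$ lies in $Q_{il}$. Apart from this visit to $3Q_{il}$, it meets no cube $3Q_{i'l'}$ with $i'\le i$ at any of the times $1,\dots,n$.
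\end{itemize}
The number of choices of grid points, grid kicks, times, and cubes is at most
\begin{equation}\label{eq:count}
(2R)^{2nd(L+Jn)}\,m^J\,\eta^{-dJL}=\exp\bigl((2d\log(2R)+o(1))\,nL\bigr).
\end{equation}

\emph{Step 2: one choice.} Fix such a choice with distinct cubes, and write $\xi_{il}=\xi_{Q_{il}}$. Let $\mathcal{E}$ be the event that $f\in\mathcal{F}_R$, that ($*$) holds, and that (C1) holds with $2e^{-n/R}$. Let $f^{(i)}$ be obtained from $f$ by setting $\xi_{i'l'}=0$ for all $i'\le i$ and all $l'$.

On $\mathcal{E}$, the map $f^{(i)}$ belongs to $\mathcal{F}_{2R}$. By ($*$), it agrees with $f$ near each unmarked point $X_j$, $1\le j\le n$, of the orbit $(i,l)$. Hence $z=Y_{t_i}(\omega^i,x^l)$ can be computed with $f^{(i)}$ in place of $f$. The marked point $w$ satisfies
\[
f^{(i)}(w)+\varepsilon\xi_{il}=z ,
\]
and the rest of the orbit is the backward orbit of $w$ under $f^{(i)}$.

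Let $G$ be the diffeomorphism of $M$ given by these last $n-t_i$ backward steps of $f^{(i)}$, and let $A=\{|\det DG|\ge e^{n/R}/2\}$. Then $\Leb(A)\le2e^{-n/R}$, and $w\in A$ by (C1). Thus, on $\mathcal{E}$,
\[
\xi_{il}\in S_{il}:=\{v\in[0,1]^d: z-\varepsilon v\in f^{(i)}(A)\},\qquad \Leb(S_{il})\le2(2R/\varepsilon)^de^{-n/R}.
\]
We put $S_{il}=\emptyset$ if $f^{(i)}\notin\mathcal{F}_{2R}$. The set $S_{il}$ is determined by $f^{(i)}$, so it does not depend on any $\xi_{i'l'}$ with $i'\le i$. Integrating first over $(\xi_{1l})_l$, then over $(\xi_{2l})_l$, and so on, gives
\[
\Prob(\mathcal{E})\le\bigl(2(2R/\varepsilon)^de^{-n/R}\bigr)^{JL}=\exp\bigl(-(J/R+o(1))\,nL\bigr).
\]
Multiplying by~\cref{eq:count} and using $J/R\ge3d\log(2R)$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:generic}
The set
\[
\mathcal{G}_1=\{f\in\mathcal{G}_0:\text{for every $R$, }f\notin\mathcal{B}_{R,s}\text{ for infinitely many }s\}
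\]
is generic, and the set
\[
\mathcal{G}_2=\{f\in\mathcal{G}_0:\text{for every $R$, }f\notin\mathcal{B}_{R,s}\text{ for all large }s\}
\]
is prevalent.
\end{corollary}
\begin{proof}
By the Borel--Cantelli lemma, $\limsup_s\mathcal{B}_{R,s}$ is shy. So $\mathcal{G}_2$ and $\mathcal{G}_1\supset\mathcal{G}_2$ are prevalent. Each set $\bigcap_{s\ge s_1}\mathcal{B}_{R,s}$ is closed and shy, hence nowhere dense. So $\mathcal{G}_1$ is residual.
\end{proof}

\subsection{Regular Families of Particles}\label{sec:regular}
For the rest of this section, let $f\in\mathcal{G}_0$ and $\lambda_1>0$. By \cref{lem:volume}, we can fix $R$ with
\begin{equation}\label{eq:R}
f\in\mathcal{F}_R,\qquad\lambda_\Sigma<-2/R .
\end{equation}
Condition (C2) involves two histories whose joint law we do not know. We will deduce it from a property of one history that holds uniformly over all translations $v$.

\begin{definition}
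Let $\omega$ be a history and $(x^l)$ a finite indexed family of points. For $1\le t\le m$ and $v\in M$, a \emph{$(t,v)$-coincidence} is a triple $(l,l',j)$ with $1\le j\le n$, $(l',j)\ne(l,t)$, and
\[
|Y_j(\omega,x^{l'})-Y_t(\omega,x^l)-v|\le\sqrt\eta .
\]
Its \emph{indices} are $l$ and $l'$. The family is \emph{$(\omega,s)$-regular} if:
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
\item $\prod_{j=1}^n|\det Df(X_j(\omega,x^l))|\le e^{-2n/R}$ for every $l$;
\item for every $t$ and $v$, any two $(t,v)$-coincidences share an index.
\end{enumerate}
\end{definition}

Subfamilies of a regular family are regular. By (R2), for given $(t,v)$ we can remove all $(t,v)$-coincidences by deleting at most two indices.

\begin{lemma}\label{lem:regular}
There is a Borel set $\Omega_0\subset\Omega_*$ with $p(\Omega_0)=1$ and the following property. Let $\omega\in\Omega_0$, let $\sigma\in\mathcal{P}(M)$ satisfy $\sigma\le C_0\mu_\omega$ for some $C_0$, and let $\delta>0$. Then $2L$ independent samples from $\sigma$ contain an $(\omega,s)$-regular subfamily of size at least $(2-\delta)L$, with probability tending to one as $s\to\infty$.
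\end{lemma}
\begin{proof}
\emph{Step 1: one particle.} Let $\Gamma_s(\omega)$ be the set of $x$ that satisfy (R1) and $\mu_\omega(\overline B(x,2^{-s/10}))\le2^{-s/20}$. By~\cref{eq:markov}, $(X_j)$ is the time reversal of the ergodic one-particle chain. Birkhoff's theorem, \cref{eq:R}, and~\cref{eq:dim} give $\mu_\omega(\Gamma_s)\to1$ for a.e.\ $\omega$.

Let $\tilde\mu$ be the restriction of $\mu_\omega$ to $\Gamma_s$. Any Borel set of diameter at most $2^{-s/10}$ has $\tilde\mu$-mass at most $2^{-s/20}$. For $t\le m$, the inverse of $Y_t(\omega,\cdot)$ has Lipschitz constant at most $R^m=2^{o(s)}$. So, for large $s$,
\begin{equation}\label{eq:A}
\tilde\mu\{x:|Y_t(x)-y|\le2\eta^{1/4}\}\le2^{-s/20}\qquad(t\le m,\ y\in M).
\end{equation}

\emph{Step 2: two particles.} Put $\tau=4\sqrt\eta$ and $\Delta_j=Y_j(x)-Y_j(x')$. For $t\le m$ and $j\le n$ with $j\ne t$, let
\[
E_{tj}(\omega)=\{(x,x'):|\Delta_j-\Delta_t|\le\tau,\ |\Delta_t|\ge\sqrt\tau\}.
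\]
We claim that $\int\mu_\omega^{\otimes2}(E_{tj})\,dp\le C\tau^{1/4}$ for large $s$. Let $i=\min(t,j)$ and $k=\max(t,j)$, and condition on $(\theta^{i+1}\omega,X_{i+1}(x),X_{i+1}(x'))$. This fixes $\Delta_k$, $\Delta_{i+1}$, and $Y_{i+1}(x')$. By~\cref{eq:markov}, the point $y=X_i(x')=Y_{i+1}(x')+a_i$ then has density at most $\|\nu\|_\infty$, and
\[
\Delta_i=f(y+\Delta_{i+1})-f(y).
\]
On $E_{tj}$ we have $|\Delta_i-\Delta_k|\le\tau$ and $|\Delta_{i+1}|\ge|\Delta_i|/R\ge\sqrt\tau/(2R)$. The claim follows from~\cref{eq:sublevel}.

Since $\tau^{1/4}=O(2^{-s/8})$, Markov's inequality and the Borel--Cantelli lemma show that, for a.e.\ $\omega$ and all large $s$, every $E_{tj}$ has $\mu_\omega^{\otimes2}$-mass at most $2^{-s/20}$. Let $\Omega_0$ be a Borel set of full measure on which this holds and $\mu_\omega(\Gamma_s)\to1$.

If $x$ and $x'$ both satisfy $|Y_j-Y_t-v|\le2\sqrt\eta$, then either $(x,x')\in E_{tj}$ or $|\Delta_t|<\sqrt\tau=2\eta^{1/4}$. We bound the second case by~\cref{eq:A} and take a square root. For $\omega\in\Omega_0$ and large $s$, this gives
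\begin{equation}\label{eq:B}
\tilde\mu\{x:|Y_j(x)-Y_t(x)-v|\le2\sqrt\eta\}\le2\cdot2^{-s/40}\qquad(j\ne t,\ v\in M).
\end{equation}

\emph{Step 3: sampling.} Keep the samples that lie in $\Gamma_s$. Since $\sigma(\Gamma_s)\to1$, at most $\delta L$ are discarded, with probability tending to one. If (R2) fails for the others, there are $t,j,j'$ and retained indices with $\{l,l'\}\cap\{k,k'\}=\emptyset$ and $(l',j)\ne(l,t)$ such that
\[
|Y_j(x^{l'})-Y_t(x^l)-v'|\le2\sqrt\eta,\qquad v'=Y_{j'}(x^{k'})-Y_t(x^k).
\]
Condition on all samples except $x^l$, which fixes $v'$. Apply~\cref{eq:A} if $l\ne l'$ and~\cref{eq:B} if $l=l'$. A union bound shows that (R2) fails with probability at most $2C_0\,mn^2(2L)^4\,2^{-s/40}$, which tends to zero.
\end{proof}

\subsection{Branching Histories}
Let $\Lambda=30R$. Two histories $\omega,\omega'$ \emph{split at time} $t$ if $t$ is the least $j\ge1$ with $|a_{j-1}-a'_{j-1}|>\eta\Lambda^j$. For large $s$ we have $\eta\Lambda^m\le\sqrt\eta$.

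\begin{lemma}\label{lem:branch}
Let $s$ be large in terms of $R$ and $d$. Let $\omega^1,\dots,\omega^J$ be histories and $t_1,\dots,t_J\in\{1,\dots,m\}$, and suppose that $\omega^i$ and $\omega^k$ split at time $t_i$ whenever $i<k$. If some family of at least $3L/2$ points is $(\omega^i,s)$-regular for every $i$, then $f\in\mathcal{B}_{R,s}$.
\end{lemma}
\begin{proof}
Condition (C1) follows from (R1), since $R^{dm}\le e^{n/R}$.

For $i\le k$, put $v_{ik}=a^k_{t_i-1}-a^i_{t_i-1}$. Delete at most two indices to remove the $(t_i,v_{ik})$-coincidences of $\omega^k$. Doing this for all pairs deletes at most $2J^2$ indices, so we can retain $L$ points.

Fix $i\le k$ and write $t=t_i$. For $j<t$, the errors $e_j=\sup_x|X_j(\omega^i,x)-X_j(\omega^k,x)|$ satisfy $e_0=0$ and $e_j\le R(e_{j-1}+\eta\Lambda^j)$. By induction $e_j\le2R\eta\Lambda^j$. Hence
\begin{equation}\label{eq:shift}
|Y_t(\omega^i,x^l)-Y_t(\omega^k,x^l)-v_{ik}|\le e_{t-1}\le\eta\Lambda^t/15\le\sqrt\eta/2 .
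\end{equation}
Consider $|Y_j(\omega^k,x^{l'})-Y_t(\omega^i,x^l)|$. If $(l',j)\ne(l,t)$, it is at least $\sqrt\eta/2\ge10R\eta$, by~\cref{eq:shift} and the absence of coincidences. If $(l',j)=(l,t)$ and $i<k$, it is at least $|v_{ik}|-e_{t-1}\ge\frac{14}{15}\eta\Lambda^t\ge10R\eta$. Since $Y_j=f(X_j)$ and $f$ is $R$-Lipschitz, (C2) follows.
\end{proof}

\section{Recovering the Noise from One Snapshot}\label{sec:recovery}

\subsection{Mutual Singularity of Chaotic Clouds}

\begin{theorem}\label{thm:singular}
Let $f$ belong to the generic set $\mathcal{G}_1$, and let $\kappa=0$. For every $\nu$ with bounded density and every ergodic stationary $\rho$ with $\lambda_1>0$, there is a Borel set $\Omega'$ with $p(\Omega')=1$ such that
\[
\mu_\omega\perp\mu_{\omega'}\qquad\text{for all distinct }\omega,\omega'\in\Omega'.
\]
In particular, any nonzero measure $\sigma\ll\mu_\omega$ determines $\omega$ within $\Omega'$.
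\end{theorem}
\begin{proof}
Fix $R$ as in~\cref{eq:R}, and let
\[
\Omega_1=\{\omega\in\Omega_0:\text{for every $k\ge1$, }u\omega\in\Omega_0\text{ for $\nu^{\otimes k}$-a.e.\ }u\}.
\]
By Fubini's theorem, $\Omega_1$ is Borel and has full measure. Call $\omega'\in\Omega_1$ a \emph{partner} of $\omega\in\Omega_1$ if $a_0'\ne a_0$ and $\mu_{\omega'}\not\perp\mu_\omega$. This relation is Borel, because the total variation distance is Borel. So the set $E$ of histories that have a partner is analytic. We first show that $p(E)=0$.

Suppose that $p(E)>0$. By the Jankov--von Neumann theorem~\cite[Thm.~18.1]{kechris}, there are a Borel set $E_0\subset E$ of positive measure and a Borel choice of partner $\phi(\omega)$ for $\omega\in E_0$. Let $r(\omega,x)$ be a jointly measurable density, with respect to $\mu_\omega$, of the absolutely continuous part of $\mu_{\phi(\omega)}$. The set
\[
O=\{(\omega,x):\omega\in E_0,\ r(\omega,x)>0\}
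\]
has positive measure for $d\mu_\omega(x)\,dp(\omega)$. The restriction of $\mu_\omega$ to the section $O_\omega$ is absolutely continuous with respect to $\mu_{\phi(\omega)}$.

By~\cref{eq:markov}, the map $S(\omega,x)=(\theta\omega,X_1(\omega,x))$ preserves $d\mu_\omega\,dp$. Poincar\'e recurrence gives $0\le k_1<\dots<k_J$ such that $W=\bigcap_iS^{-k_i}O$ has positive measure. When the section $W_\omega$ is nonempty, define
\[
\omega^i=(a_0,\dots,a_{k_i-1})\,\phi(\theta^{k_i}\omega),\qquad1\le i\le J.
\]
The prefix is independent of $\theta^{k_i}\omega$, and $\phi$ takes values in $\Omega_1$. So all $\omega^i$ lie in $\Omega_0$ for almost every such $\omega$. Fix one with this property and with $\mu_\omega(W_\omega)>0$.

The map $f_{a_0}\circ\dots\circ f_{a_{k_i-1}}$ sends $\mu_{\theta^{k_i}\omega}$ to $\mu_\omega$ and $\mu_{\phi(\theta^{k_i}\omega)}$ to $\mu_{\omega^i}$. It sends $O_{\theta^{k_i}\omega}$ onto a set containing $W_\omega$. Hence the restriction of $\mu_\omega$ to $W_\omega$ is absolutely continuous with respect to every $\mu_{\omega^i}$. Restrict it further to a set of positive mass where the $J$ densities are bounded, and normalize. This gives $\sigma\in\mathcal{P}(M)$ and $C_0$ with $\sigma\le C_0\mu_{\omega^i}$ for all $i$.

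For $i<i'$, the histories $\omega^i$ and $\omega^{i'}$ have the same first $k_i$ kicks and differ in the next one. For all large $s$ they therefore split at time $t_i=k_i+1\le m$. Apply \cref{lem:regular} with $\delta=1/(2J)$ to each $\omega^i$, using the same $2L$ samples from $\sigma$. For all large $s$, we obtain at least $3L/2$ points that are regular for every $\omega^i$. By \cref{lem:branch}, $f\in\mathcal{B}_{R,s}$ for all large $s$. This contradicts $f\in\mathcal{G}_1$, so $p(E)=0$.

Let $E'\supset E$ be a Borel null set, and let $\Omega'=\bigcap_{k\ge0}\theta^{-k}(\Omega_1\setminus E')$. Given distinct $\omega,\omega'\in\Omega'$, let $k$ be the first index with $a_k\ne a'_k$. Then $\mu_{\theta^k\omega}\perp\mu_{\theta^k\omega'}$. Pushing both measures forward by the diffeomorphism $f_{a_0}\circ\dots\circ f_{a_{k-1}}$ gives $\mu_\omega\perp\mu_{\omega'}$.
\end{proof}

The conclusion concerns \emph{all} pairs in $\Omega'$. Singularity for almost every pair would not suffice to recover $\omega$.

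\subsection{Finitely Many Particles}
Now suppose that $\omega\sim p$ and that we observe only $Z\sim\mu_\omega^{\otimes K}$. This is the law of $K$ particles released independently from $\rho$ in the remote past. An estimator is a possibly randomized function of $Z$, and it may use $f$, $\nu$, and $\rho$.

\begin{theorem}\label{thm:finite}
Let $f$ belong to the prevalent set $\mathcal{G}_2$, let $\kappa=0$, let $\nu$ have bounded density, and let $\rho$ be ergodic and stationary with $\lambda_1>0$. There are estimators $\hat\omega=(\hat a_0,\hat a_1,\dots)$ such that, for every $0<\beta<1$, with probability tending to one as $K\to\infty$,
\[
|\hat a_j-a_j|\le e^{-K^\beta}\quad\text{and}\quad\sup_{x\in M}|X_j(\hat\omega,x)-X_j(\omega,x)|\le e^{-K^\beta}\qquad\text{for all }0\le j\le K^\beta .
\]
\end{theorem}
\begin{proof}
Fix $R$ as in~\cref{eq:R}. Let $s$ be the largest integer with $2L\le K$, and keep only $2L$ of the particles, still denoted by $Z$. Then $s\ge cK/\log^3K$ and $m\ge cK/\log^4K$ for a constant $c>0$. So $b=\lfloor K^\beta\rfloor+1$ satisfies $b=o(m)$.

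Let $\Pi(Z,\cdot)$ be the conditional law of $\omega$ given $Z$, and draw $\hat\omega$ from it. Put
\[
q_K=\Prob\Bigl(\max_{0\le j<b}|\hat a_j-a_j|>\sqrt\eta\Bigr).
\]
Outside this event, all errors in the statement are at most $(2R)^b\sqrt\eta$, which is below $e^{-K^\beta}$ for large $K$. It remains to show that $q_K\to0$.

Fix an integer $N$ and put $k_i=(i-1)b$ for $1\le i\le N$. For large $K$ we have $Nb\le m$. Using fresh randomness, draw $\tilde\omega^i$ from $\Pi(Z_{k_i},\cdot)$, and set
\[
\omega^i=(a_0,\dots,a_{k_i-1})\,\tilde\omega^i .
\]
By~\cref{eq:markov}, $(\tilde\omega^i,Z_{k_i})$ has the law of $(\theta^{k_i}\omega,Z_{k_i})$, and both are independent of the prefix. Since $Z$ is a function of the prefix and $Z_{k_i}$, the pair $(\omega^i,Z)$ has the law of $(\omega,Z)$. Apply \cref{lem:regular} with $\sigma=\mu_\omega$ and $\delta=1/(2N)$, and integrate over $\omega$. With probability $1-o(1)$, some $3L/2$ of the particles are regular for all of $\omega^1,\dots,\omega^N$.

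Let $B_i$ be the event that $\max_{0\le j<b}|\tilde a^i_j-a_{k_i+j}|>\sqrt\eta$. By~\cref{eq:markov}, $\Prob(B_i)=q_K$. On $B_i$, the histories $\omega^i$ and $\omega$ split at a time $t_i\in(k_i,k_i+b]$. For $i'>i$, the first $k_i+b$ kicks of $\omega^{i'}$ are those of $\omega$, so $\omega^i$ and $\omega^{i'}$ also split at $t_i$.

For large $s$ we have $f\notin\mathcal{B}_{R,s}$. By \cref{lem:branch}, fewer than $J$ of the events $B_i$ occur whenever the common regular family exists. Taking expectations gives $Nq_K\le J+o(1)$. Since $N$ is arbitrary, $q_K\to0$.
\end{proof}

The next result shows that the range of $\beta$ in the accuracy cannot extend past $1$, and that recovery fails when $\lambda_1<0$. The mutual information in its proof is an instance of Furstenberg's entropy of a stationary measure~\cite{furstenberg}.

\begin{proposition}\label{prop:lower}
Let $f\in\Diff(M)$ be arbitrary and $\kappa=0$.
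\begin{enumerate}[leftmargin=*]
\item If $\beta>1$, then $\Prob(|\hat a_0-a_0|\le e^{-K^\beta})\to0$ for every sequence of estimators.
\item If $\lambda_1<0$, then $a_0$ is not almost surely a measurable function of $\mu_\omega$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $f\in\mathcal{F}_R$, and let $[Z]$ be the cell containing $Z$ in a dyadic partition of $M^K$. Given $a_0$ and $[Z]$, there are at most $(R+2)^{dK}$ possible values of $[Z_1]$. Also, $Z_1$ has the law of $Z$ and is independent of $a_0$. Writing $H$ for Shannon entropy, we get
\[
H([Z])=H([Z_1]\mid a_0)\le H([Z]\mid a_0)+dK\log(R+2).
\]
Refining the partition bounds the mutual information: $I(a_0;Z)\le dK\log(R+2)$.

If $a_0$ and $Z$ were independent, the event $|\hat a_0-a_0|\le r$ would have probability at most $\alpha=\|\nu\|_\infty(2r)^d$. When $\alpha<1$, the data processing inequality therefore gives
\begin{equation}\label{eq:fano}
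\Prob(|\hat a_0-a_0|\le r)\le\frac{dK\log(R+2)+\log2}{\log(1/\alpha)} .
\end{equation}
This proves the first claim. For the second, let $Z$ be a uniformly random ordering of the $N$ atoms in \cref{thm:lejan}. Again $Z_1$ has the law of $Z$ and is independent of $a_0$. So~\cref{eq:fano} holds with $K=N$, and we let $r\to0$.
\end{proof}

\subsection{Diffusing Clouds}
When $\kappa>0$, every $\mu_\omega$ has a positive analytic density, so the measures cannot be singular. They still determine $\omega$, because a compact class of analytic densities is too small to imitate the fine structure of a generic $f$.

\begin{theorem}\label{thm:diffusive}
There is a generic set $\mathcal{G}_3\subset\Diff(M)$ such that, for every $f\in\mathcal{G}_3$ and every $\kappa>0$, the map $\omega\mapsto\mu_\omega$ is injective on all of $\Omega$.
\end{theorem}
\begin{proof}
Let $\mathcal{A}_R=\{\gamma_{1/R}*\pi:\pi\in\mathcal{P}(M)\}$. This set of densities is compact in $C^1$ and bounded below by a positive constant. Let $\mathcal{C}_R$ be the closed set of $f\in\mathcal{F}_R$ such that
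\begin{equation}\label{eq:collision}
f\#u=f_c\#u'\qquad\text{for some }u,u'\in\mathcal{A}_R\text{ and }c\in M\text{ with }|c|\ge1/R .
\end{equation}
We show that $\mathcal{C}_R$ is shy, using $f=g+\psi$ with $\psi$ from~\cref{eq:psi}. Constants depend only on $R$ and $d$.

Let $U=[0,1/(4R^2)]^d$. For large $s$, choose $L'\ge\eta^{-d}/C$ cubes $Q\in\mathcal{Q}_s$ such that the cubes $3Q$ are disjoint and lie in $U$. Let $f^\circ$ be $f$ with their coefficients set to zero, and condition on $f^\circ$.

Suppose that $f\in\mathcal{C}_R$. Then $f^\circ\in\mathcal{F}_{2R}$. The two diffeomorphisms agree outside the interiors of the chosen cubes $3Q$, so $f(3Q)=f^\circ(3Q)$ for each of them. The set $f^\circ(U)$ has diameter at most $1/(2R)$, so it is disjoint from $f^\circ(U)-c$. Consequently $f_c\#u'=f^\circ_c\#u'$ on $f^\circ(U)$. Let $y_1$ be a lift of the first coordinate to a neighborhood of $f^\circ(U)$, with $|y_1|\le1$. Integrating $y_1$ over $f^\circ(3Q)$ against both sides of~\cref{eq:collision} gives
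\[
\varepsilon\,\xi_{Q,1}\int\chi_Qu\,dx=\int_{f^\circ(3Q)}y_1\,d(f^\circ_c\#u')-\int_{3Q}(y_1\circ f^\circ)\,u\,dx ,
\]
where $\xi_{Q,1}$ is the first coordinate of $\xi_Q$.

The three integrals are bounded by $C\eta^d$ and are $C\eta^d$-Lipschitz in $(c,u,u')$, for the uniform norm on densities. Also $\int\chi_Qu\ge\eta^d/C$. Thus $\xi_{Q,1}=F_Q(c,u,u')$, where $F_Q$ is determined by $f^\circ$ and is $(C/\varepsilon)$-Lipschitz.

The Fourier coefficients of elements of $\mathcal{A}_R$ are bounded by $e^{-2\pi^2|k|^2/R}$. Truncate at $|k|\le C\sqrt{s\ell}$ and round the remaining coefficients, and $c$, to precision $\varepsilon^3$. This divides $M\times\mathcal{A}_R\times\mathcal{A}_R$ into at most $\exp(C(s\ell)^{1+d/2})$ sets of diameter at most $\varepsilon^2$. On each set, every $F_Q$ varies by at most $C\varepsilon\le1/2$. The $L'$ variables $\xi_{Q,1}$ are independent and uniform on $[0,1]$, so
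\[
\Prob(g+\psi\in\mathcal{C}_R)\le\exp\bigl(C(s\ell)^{1+d/2}\bigr)\,2^{-L'}\longrightarrow0\qquad(s\to\infty).
\]
Hence $\mathcal{C}_R$ is closed and shy, and $\mathcal{G}_3=\Diff(M)\setminus\bigcup_R\mathcal{C}_R$ is generic.

Let $f\in\mathcal{G}_3$ and $\mu_\omega=\mu_{\omega'}$. No Fourier coefficient of $\gamma_\kappa$ vanishes, so $f_{a_0}\#\mu_{\theta\omega}=f_{a_0'}\#\mu_{\theta\omega'}$. Both $\mu_{\theta\omega}$ and $\mu_{\theta\omega'}$ lie in $\mathcal{A}_R$ for $R\ge1/\kappa$. If $a_0\ne a_0'$, then~\cref{eq:collision} holds with $c=a_0'-a_0$ for large $R$, which is impossible. So $a_0=a_0'$, and then $\mu_{\theta\omega}=\mu_{\theta\omega'}$. Induction gives $\omega=\omega'$.
\end{proof}

\section{The Spectrum of the DKO and the DMD Approximation}\label{sec:spectrum}
A backward shift of infinite multiplicity is the operator $(w_0,w_1,\dots)\mapsto(w_1,w_2,\dots)$ on $\ell^2(\mathbb{N};W)$, where $W$ is a separable infinite-dimensional Hilbert space. Let $\mathcal{L}^2_0(\mathbf{P})$ be the space of mean-zero observables.

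\begin{theorem}\label{thm:shift}
Let $\nu$ have bounded density. Assume either that $\kappa=0$, $f\in\mathcal{G}_1$, and $\lambda_1>0$, or that $\kappa>0$ and $f\in\mathcal{G}_3$. Then the restriction of $\mathcal{D}$ to $\mathcal{L}^2_0(\mathbf{P})$ is unitarily equivalent to the backward shift of infinite multiplicity. In particular, all its powers have norm one, its spectrum is the closed unit disk, and every $|z|<1$ is an eigenvalue of infinite multiplicity.
\end{theorem}
\begin{proof}
By \cref{thm:singular} or \cref{thm:diffusive}, the Borel map $\omega\mapsto\mu_\omega$ is injective on a Borel set of full measure. Its inverse is Borel by the Lusin--Souslin theorem~\cite[Sec.~15.A]{kechris}. So $[Uh](\omega)=h(\mu_\omega)$ is a unitary map of $\mathcal{L}^2(\mathbf{P})$ onto $\mathcal{L}^2(p)$. Since $\mu_{a\omega}=T_a\mu_\omega$,
\[
[U\mathcal{D}U^{-1}g](\omega)=\int g(a\omega)\,d\nu(a).
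\]
This is the adjoint of the isometry $Vg=g\circ\theta$. By Kolmogorov's zero--one law, $\bigcap_kV^k\mathcal{L}^2(p)$ consists of the constants. The Wold decomposition then gives $\mathcal{L}^2_0(p)=\bigoplus_{k\ge0}V^kW$ with $W=\ker V^*$, and $V^*$ acts on this sum as the backward shift. The space $W$ contains all mean-zero functions of $a_0$, so it is infinite-dimensional. Finally, $\sum_kz^kV^kw$ is an eigenvector with eigenvalue $z$ for each nonzero $w\in W$ and $|z|<1$.
\end{proof}

Thus all these systems have unitarily equivalent DKOs. By contrast, the SKO is compact on $\mathcal{L}^2(\rho)$. Its transition density satisfies $k(x,y)\le\|\nu\|_\infty$, so its squared Hilbert--Schmidt norm is
\begin{equation}\label{eq:hs}
\iint_{\{\rho(y)>0\}}k(x,y)^2\,\frac{\rho(x)}{\rho(y)}\,dx\,dy\le\|\nu\|_\infty .
\end{equation}

A \emph{polynomial observable} is a real polynomial in finitely many integrals $\int\hat h\,d\pi$ with $\hat h\in C(M)$. Given a column vector $h=(h_1,\dots,h_q)^\top$ of observables and clouds $\pi_0,\dots,\pi_N$, the DMD algorithm of~\cite{oty} returns
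\[
D_N=\Bigl(\sum_{j=0}^{N-1}h(\pi_{j+1})h(\pi_j)^\top\Bigr)\Bigl(\sum_{j=0}^{N-1}h(\pi_j)h(\pi_j)^\top\Bigr)^\dagger .
\]

\begin{corollary}\label{cor:dmd}
Under the assumptions of \cref{thm:shift}, let $B$ be any real $q\times q$ matrix with spectral radius less than one, and let $\delta>0$. There are polynomial observables $h_1,\dots,h_q$, with Gram matrix $G\succeq I/2$ in $\mathcal{L}^2(\mathbf{P})$, that have the following property. Along a trajectory of clouds started from $\mathbf{P}$, the matrices $D_N$ converge almost surely to a deterministic matrix $D_\infty$ with
\[
\|D_\infty-B\|_F\le\delta,\qquad\|\mathcal{D}h-D_\infty h\|_{\mathcal{L}^2(\mathbf{P})}\le\delta .
\]
\end{corollary}
\begin{proof}
Choose $g:M\to\mathbb{R}^q$ with mean zero and identity covariance under $\nu$. Using the unitary $U$, define $h^*$ by $h^*(\mu_\omega)=\sum_{j\ge0}B^jg(a_j)$. Then $\mathcal{D}h^*=Bh^*$, and the Gram matrix of $h^*$ is $\sum_jB^j(B^j)^\top\succeq I$.

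For any $h$ with invertible Gram matrix $G$, Birkhoff's theorem gives
\[
D_N\to D_\infty=\Bigl(\int(\mathcal{D}h)\,h^\top d\mathbf{P}\Bigr)G^{-1}\qquad\text{almost surely}.
\]
The matrices $G$ and $D_\infty$ and the residual depend continuously on $h\in\mathcal{L}^2(\mathbf{P})^q$ near $h^*$. At $h^*$ we have $D_\infty=B$ and the residual is zero. Polynomial observables are dense in $C(\mathcal{P}(M))$ by the Stone--Weierstrass theorem, and hence in $\mathcal{L}^2(\mathbf{P})$. It suffices to take a polynomial $h$ close to $h^*$.
\end{proof}

In this setting, therefore, a small invariance residual for a freely chosen dictionary does not show that its eigenvalues reflect $f$. The corollary gives no bound on the degree of the polynomials, and it does not apply to a dictionary fixed in advance.

\section{Examples}\label{sec:examples}

\begin{example}[Perturbed Toral Automorphisms]
Let $f$ be $C^1$-close to a hyperbolic automorphism of $M$. Then $Df_a=Df$ preserves and uniformly expands a fixed cone in an adapted norm. So $\lambda_1>0$ for every $\nu$ and $\rho$. Hence \cref{thm:singular,thm:shift} apply to generic maps in this open set, and \cref{thm:finite} to prevalent ones, however small the kicks are.
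\end{example}

\begin{example}[Volume-Preserving Maps]
For the automorphism itself, $\rho=\Leb$ gives $\mu_\omega=\Leb$ for every $\omega$ and every $\kappa$. The snapshot contains no information, although the dynamics is chaotic. Some genericity assumption is therefore necessary.
\end{example}

\begin{example}[Random Sinks]
Let $\kappa=0$, let $f$ be a strict contraction of a closed ball into its interior, and let the kicks be small enough to preserve the ball. For the stationary measure in the ball, $\lambda_1<0$ and $\mu_\omega$ is a Dirac mass. Then $\mathcal{L}^2(\mathbf{P})$ is identified with $\mathcal{L}^2(\rho)$, and $\mathcal{D}$ is the SKO, which is compact by~\cref{eq:hs}. The spectral type of the DKO thus separates this example from the first one, whereas the SKO is compact in both.
\end{example}

\section{Future Directions}\label{sec:future}
The proofs leave several cases open.

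\begin{description}[leftmargin=*]
\item[Other noise models:] The count~\cref{eq:count} uses that each kick has finitely many parameters. It does not cover Brownian forcing. We also do not treat other manifolds, or the borderline case $\kappa=0$, $\lambda_1=0$.
\item[Algorithms and measurement error:] \Cref{thm:finite} assumes exact positions and a known model, and its estimator samples from a posterior law. It would be useful to have an efficient method that tolerates measurement error and learns $f$ at the same time.
\item[Restricted observables:] By \cref{thm:shift}, a spectrum that distinguishes these systems must use more than the Hilbert structure of $\mathcal{L}^2(\mathbf{P})$. Bounds on the degree or the smoothness of the observables are natural candidates.
\end{description}

\appendix
\section{Nondegenerate Maps Are Generic}\label{app:nondeg}

\begin{proof}[Proof of \cref{lem:nondeg}]
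Write $\mathcal{J}f=(Df,D^2f)$. It takes values in a vector space of dimension $q=d\,(d+d(d+1)/2)>2d$. Both conditions in the definition of nondegeneracy are open.

Let $\mathcal{V}$ be a finite-dimensional space of $\mathbb{R}^d$-valued trigonometric polynomials in which the $3$-jets at any two distinct points can be prescribed. Fix $g\in C^\infty(M,M)$. For $x\ne x'$ and for $v$ in the Euclidean unit sphere, each of the equations
\[
\mathcal{J}(g+P)(x)=\mathcal{J}(g+P)(x'),\qquad\partial_v\mathcal{J}(g+P)(x)=0
\]
imposes $q$ independent affine conditions on $P\in\mathcal{V}$. Their solution sets in the variables $(P,x,x')$ and $(P,x,v)$ are manifolds of dimension less than $\dim\mathcal{V}$. So their projections to $\mathcal{V}$ are null, and $\mathcal{J}(g+P)$ is an embedding for a.e.\ $P$. The set of $P$ with $\det D(g+P)(0)=\pm1$ is also null. A Gaussian element of $\mathcal{V}$ now shows that $\mathcal{G}_0$ is prevalent. It is therefore open and dense, and hence generic.

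To prove~\cref{eq:sublevel}, we may assume $\tau\le|w|$. Represent $w$ by a shortest vector, lift $f$ to $\tilde f:\mathbb{R}^d\to\mathbb{R}^d$, and put
\[
F(x)=\bigl(\tilde f(x+w)-\tilde f(x)\bigr)/|w| .
\]
The function $F$ is periodic and bounded in $C^3$, uniformly in $w$. Since $\mathcal{J}f$ is an embedding, $|\mathcal{J}F|\ge c>0$, also uniformly. We can therefore cover $M$ by a bounded number of cubes, on each of which some component of $F$ has a first or second derivative, in a fixed direction, of modulus at least $c'>0$.

A function on a bounded interval whose first or second derivative has modulus at least $c'$ stays within $\delta\le1$ of a given value only on a set of length $O(\delta^{1/2})$. By Fubini's theorem, $\Leb\{|F-y|\le\delta\}\le C\delta^{1/2}$ for every $y\in\mathbb{R}^d$. Only boundedly many lifts of $e$ lie within $\tau$ of the range of $|w|F$. Taking $\delta=\tau/|w|$ gives~\cref{eq:sublevel}.
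\end{proof}

\end{document}
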